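# A Sharp Mixing Threshold for the Non-Saturated Ising Model on the Two-Dimensional Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed at which a system of tiles assembles can be measured by the mixing time of the Markov chain that attaches and detaches one tile at a time. In the non-saturated Ising model there are two tile types, and sites may be empty. Adjacent tiles contribute a weight $\lambda$ if they agree and $\mu$ if they differ, where $1<\mu<\lambda$. Greenberg and Randall proved that on the $n\times n$ torus the chain is fast when $\lambda<8/7$ and exponentially slow when $\lambda/\mu>28$. We reduce the gap between these regimes to a single point. For all bond strengths with $1<\mu<\lambda$ there is a critical temperature such that the mixing time is $\Theta(n^2\log n)$ at every higher temperature and $e^{\Theta(n)}$ at every lower one. At the critical temperature, whose mixing time we do not determine, $\lambda/\mu$ lies between $1+\sqrt2$ and $1+\sqrt2\,(1+1/(2\mu^2))$.

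## 1 Introduction

Local Markov chains serve both as sampling algorithms and as models of physical processes. In tile-based self-assembly, a step of the chain represents a tile joining or leaving an aggregate, and the *mixing time* measures how long the system takes to reach equilibrium. Cooling suppresses mismatched bonds, but it can also make equilibration exponentially slow. One would like to know exactly how far the system can be cooled before this happens.

Greenberg and Randall [14] studied this tradeoff in the *non-saturated Ising model*. Each site of the $n\times n$ torus holds a tile **A**, a tile **B**, or nothing. Equal neighboring tiles bind with strength $J$, unequal ones bind with strength $J'$, and $J>J'>0$. At inverse temperature $\beta$ these bonds have weights $\lambda=e^{\beta J}$ and $\mu=e^{\beta J'}$. They showed by path coupling that the local chain is rapidly mixing if $\lambda<8/7$. By counting "fault lines," they showed that it needs time $e^{\Omega(n)}$ if $\lambda/\mu>28$. We know of no later work on the mixing time of this chain.

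For the ordinary Ising model in two dimensions, the fast and slow regimes meet at the critical temperature (see [21]). The proof relies on monotonicity of the spins, which fails here. The non-saturated model is a Blume–Emery–Griffiths model [4] whose biquadratic coupling exceeds its bilinear coupling, and it violates the FKG lattice condition. In particular, the absence of a dominant tile type does not by itself exclude a second transition, in the density of empty sites.

The closest non-perturbative results concern equilibrium at other parameter values. Gunaratnam, Krachun and Panagiotis [15] proved sharpness of the transition in the Blume–Capel model, where $\lambda\mu=1$ and the spins are monotone. Lima [19] proved strong spatial mixing in the repulsive case $\mu\le\lambda\le1$.

Fix any $J>J'>0$. In Section 2.2 we define a critical value $\beta_c=\beta_c(J,J')\in(0,\infty)$, and we prove the following two theorems. Implied constants depend on $\beta$, $J$ and $J'$.

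**Theorem 1.** *If $0<\beta<\beta_c$, the local chain on the $n\times n$ torus has mixing time $\Theta(n^2\log n)$. The inequality $\beta<\beta_c$ holds whenever $\lambda/\mu<1+\sqrt2$.*

**Theorem 2.** *If $\beta>\beta_c$, the local chain on the $n\times n$ torus has mixing time $e^{\Theta(n)}$. The inequality $\beta>\beta_c$ holds whenever*
$$\frac\lambda\mu>1+\sqrt2\Big(1+\frac1{2\mu^2}\Big),$$
*and hence whenever $\lambda/\mu\ge3.13$.*

For example, when $J=2J'$ the results of [14] leave the range $1.07\le\mu\le28$ undecided. Our theorems leave one value of $\mu$, which lies between $2.41$ and $2.53$.

The main new ingredient is a hidden monotonicity. We put three-valued labels on the edges and sum out the tiles. The labels satisfy the FKG lattice condition when $\lambda\ge2\mu-1$, although the tiles do not. Separately, we show that a recursion for marginals contracts when $\lambda<2\mu$, however large the weights are. These two ranges cover all parameters. We combine them with the sharp-threshold method of Duminil-Copin, Raoufi and Tassion [9] and with the theorem of Martinelli, Olivieri and Schonmann [23] on planar spin systems.

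Section 2 defines the model and its critical temperature. Section 3 describes the chain and states the results we quote. Sections 4 and 5 treat the high and low temperature regimes.

## 2 Self-assembly and the non-saturated Ising model

### 2.1 Tiles as spins

Write $+1,-1,0$ for **A**, **B** and an empty site. Let $w(s,t)$ equal $\lambda$, $\mu$ or $1$ according as $st$ equals $1$, $-1$ or $0$. The Gibbs distribution on the torus $T=\mathbb Z_n^2$ is
$$\pi(\sigma)\propto\prod_{xy}w(\sigma_x,\sigma_y),\qquad\sigma\in\Omega=\{-1,0,1\}^T,$$
where the product is over edges. The lattice condition fails because $w(1,0)w(0,-1)=1<\mu=w(1,-1)w(0,0)$.

For finite $\Lambda\subset\mathbb Z^2$, let $\partial\Lambda$ be its outer vertex boundary, and let $E_\Lambda$ be the set of edges with an endpoint in $\Lambda$. The distribution $\pi_\Lambda^\eta$ is defined by the product over $E_\Lambda$, with the spins outside $\Lambda$ fixed to $\eta$. A *box* is a translate of $\Lambda_k=\{-k,\dots,k\}^2$.

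We write $|x-y|$ for graph distance and $\preceq$ for stochastic domination. The total variation distance between marginals on $\Delta$ is $\|\cdot\|_\Delta$. Positive constants $c,C$ may change from line to line. Throughout,
$$r=\lambda/\mu,\qquad v=r-1.$$

### 2.2 Clusters and the critical temperature

We use a diluted random-cluster representation, of the kind developed by Chayes and Machta [7] and by Graham and Grimmett [13]. It comes from the identity $w(s,t)=\mu^{|st|}(1+v\mathbf 1\{st=1\})$.

Given $\sigma$, put $\psi_x=|\sigma_x|$. Open each edge with $\sigma_x\sigma_y=1$ independently with probability $v/(1+v)$, and let $\omega$ be the set of open edges. For $\eta\equiv1$, for $\eta\equiv0$, and on the torus, the pair $(\psi,\omega)$ has law proportional to
$$\mu^{|E(\psi)|}\,v^{|\omega|}\,2^{k(\omega)-z(\psi)}\,\mathbf 1\{\omega\subseteq E(\psi)\}.\tag{1}$$
Here $E(\psi)$ consists of the edges of $E_\Lambda$ with both endpoints occupied. The number $z(\psi)$ counts empty sites of $\Lambda$, and $k(\omega)$ counts clusters contained in $\Lambda$, including isolated sites.

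Call these three laws $\phi^1_\Lambda$, $\phi^0_\Lambda$ and $\phi_T$. In each case the weights (1) sum to the partition function of the spins. Given $(\psi,\omega)$, the occupied clusters contained in $\Lambda$ carry independent uniform signs.

Recall two facts about probability measures on a finite distributive lattice, both valid when zeros are allowed [1]. If $p(a\wedge b)p'(a\vee b)\ge p(a)p'(b)$ for all $a,b$, then $p\preceq p'$ (Holley). If this holds with $p'=p$, we say that $p$ satisfies the *lattice condition*, and then increasing functions are positively correlated (FKG). A measure is *monotonic* if raising the values on which some coordinates are conditioned stochastically increases the other coordinates.

**Lemma 1.** *Let $\phi$ be any of the three measures.*

(a) *$\phi$ satisfies the FKG inequality and is monotonic.*

(b) *For boxes $Q\subseteq\Lambda$, we have $\phi_Q^0\preceq\phi_\Lambda^0\preceq\phi_\Lambda^1\preceq\phi_Q^1$ on the coordinates in $Q\cup E_Q$. Also $\phi^0_Q\preceq\phi_T$ if $Q\cup\partial Q$ embeds in $T$.*

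(c) *For every increasing event $A$,*
$$\frac d{d\beta}\phi(A)\ge(J-J')\sum_e\operatorname{Cov}_\phi(\mathbf 1_A,\omega_e)\ge0.$$

*Proof.* The support of (1) is a sublattice. The functions $|E(\psi)|$ and $k(\omega)$ are supermodular, while $|\omega|$ and $z(\psi)$ are modular. Since $\mu>1$, the lattice condition holds, which gives (a).

In a measure on a larger region, conditioning all coordinates outside $Q\cup E_Q$ to be $0$ gives $\phi_Q^0$. In $\phi^1_\Lambda$, conditioning them to be $1$ gives $\phi_Q^1$, because the complement of a box is connected. Thus (b) follows from (a).

The logarithmic derivative of (1) in $\beta$ is
$$J'|E(\psi)|+b|\omega|,\qquad b=(J-J')\frac r{r-1}\ge J-J'.\tag{2}$$
The derivative of $\phi(A)$ is the covariance of $\mathbf 1_A$ with (2), so (c) follows from FKG. $\square$

By (b), the measures $\phi^0_{\Lambda_k}$ and $\phi^1_{\Lambda_k}$ converge to limits $\phi^0\preceq\phi^1$. These limits are invariant under lattice symmetries and satisfy FKG. Suppose that $A$ and $B$ are increasing local events, supported inside and outside $Q\cup E_Q$ respectively. The proof of (b) gives
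$$\phi^1(A)\phi^1(B)\le\phi^1(A\cap B)\le\phi^1_Q(A)\phi^1(B).$$
Letting $Q$ grow and translating $B$ away shows that $\phi^1$ is mixing, hence ergodic.

By (c), the probability $\phi^1(0\leftrightarrow\infty)$ is nondecreasing in $\beta$. We define
$$\beta_c=\inf\{\beta>0:\phi^1(0\leftrightarrow\infty)>0\}.$$

**Lemma 2.** *Let $a=2\mu^2/(1+2\mu^2)$, and regard $\Lambda^c$ as a single vertex. Under $\phi_\Lambda^1$, condition on the states of all edges other than $e$. The odds that $e$ is open equal $v$ if its endpoints are already connected, and otherwise lie in $[a^2v/2,\,v/2]$.*

*Consequently, $v<\sqrt2$ implies $\beta<\beta_c$, and $v>\sqrt2/a$ implies $\beta>\beta_c$. In particular $0<\beta_c<\infty$.*

*Proof.* Let $\rho(\psi)\propto\mu^{|E(\psi)|}2^{-z(\psi)}$, with $\psi\equiv1$ outside $\Lambda$. The law of $\omega$ is proportional to
$$v^{|\omega|}2^{k(\omega)}\rho(\text{all endpoints of edges of }\omega\text{ are occupied}).$$
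In the variables $2\psi_x-1$, the measure $\rho$ is an Ising ferromagnet with plus boundary condition and field $h=\ln\mu+\frac12\ln2$. Condition on any set of sites being occupied. By Griffiths' inequalities [10], any further site is then occupied with probability at least $(1+\tanh h)/2=a$.

Opening an edge between two distinct clusters therefore multiplies the weight by a factor in $[a^2v/2,v/2]$. Opening an edge within a cluster multiplies it by $v$.

In the usual wired random-cluster model with cluster weight $q\ge1$, the corresponding odds are $v/q$ and $v$. By the single-edge form of Holley's criterion [12, Theorem 4.8], our $\omega$ dominates the model with $q=2/a^2$ and is dominated by the model with $q=2$. On $\mathbb Z^2$, the random-cluster model percolates for $v>\sqrt q$ and does not for $v<\sqrt q$ [3]. Both hypotheses on $v$ are open conditions in $\beta$, so the inequalities with $\beta_c$ are strict. $\square$

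This proves the explicit criteria in Theorems 1 and 2.

## 3 Background on sampling

### 3.1 The local chain

The chain $\mathcal M$ of [14] picks a site $x\in T$ and a symbol $s\in\{-1,0,1\}$ uniformly. If exactly one of $\sigma_x$ and $s$ is zero, it proposes the configuration $\sigma'$ obtained by placing $s$ at $x$, and accepts with probability $\min(1,\pi(\sigma')/\pi(\sigma))$. Otherwise it stays put.

The transition matrix $P$ is irreducible and reversible with respect to $\pi$. Each allowed move has probability at least $\lambda^{-4}/(3n^2)$. Since $P(\sigma,\sigma)\ge1/3$, all eigenvalues are at least $-1/3$. Also, $\pi_*=\min_\sigma\pi(\sigma)$ satisfies $\ln(1/\pi_*)=O(n^2)$.

### 3.2 Mixing in time and in space

**Definition 1.** Let $t_{\rm mix}(\varepsilon)$ be the least $t$ such that $P^t(\sigma,\cdot)$ is within total variation distance $\varepsilon$ of $\pi$ for every $\sigma$. The *mixing time* is $t_{\rm mix}=t_{\rm mix}(1/4)$.

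**Definition 2.** The model has *weak mixing* if there are $C,c>0$ such that, for all finite $\Delta\subseteq\Lambda\subset\mathbb Z^2$ and all $\eta,\eta'$,
$$\|\pi_\Lambda^\eta-\pi_\Lambda^{\eta'}\|_\Delta\le C\sum_{x\in\Delta}e^{-c\operatorname{dist}(x,\Lambda^c)}.$$

Let $\operatorname{Ent}_pF=p(F\ln F)-p(F)\ln p(F)$. For a set of sites $U$, we write $\operatorname{Ent}_U$ and $\operatorname{Var}_U$ for entropy and variance conditional on the spins outside $U$. A spin measure $p$ satisfies the log-Sobolev inequality $\mathrm{LS}(C)$ if, for all $f$,
$$\operatorname{Ent}_pf^2\le C\,\mathcal D_p(f),\qquad\mathcal D_p(f)=\sum_xp(\operatorname{Var}_xf).$$

This inequality implies $\operatorname{Var}_pf\le C\mathcal D_p(f)$. It passes to product measures, and it survives a bounded change of density with a bounded change in $C$. We also use Rothaus's inequality,
$$\operatorname{Ent}_pf^2\le\operatorname{Ent}_p(f-p(f))^2+2\operatorname{Var}_pf.$$
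See [2, Chapter 5] and [8] for these facts.

### 3.3 Tools

The first result holds for translation-invariant, finite-range systems on $\mathbb Z^2$ with finitely many spins and positive weights. A second proof of part (a) appears in [25].

**Theorem 3** (Martinelli, Olivieri and Schonmann [22, 23]). *Weak mixing implies that there are $C,c>0$ and an integer $L$ with the following properties.*

(a) *If $Q$ is a square, $x\in Q$, and $\eta,\eta'$ differ only at $y\in\partial Q$, then $\|\pi_Q^\eta-\pi_Q^{\eta'}\|_{\{x\}}\le Ce^{-c|x-y|}$.*

(b) *If the side of the square $Q$ is a multiple of $L$, then $\pi_Q^\eta$ satisfies $\mathrm{LS}(C)$ for every $\eta$.*

Let $A_k(x)$ be the event that an open path joins $x$ to a vertex at distance $k$ from $x$. The next statements are special cases of Lemmas 3.2 and 3.1 and Theorem 1.5 of [9]. Part (c) is due to Sheffield [26].

**Theorem 4** (Duminil-Copin, Raoufi and Tassion [9]).

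(a) *Let $p$ be a monotonic measure on the edges of a finite subgraph of $\mathbb Z^2$ containing the ball of radius $2m$ about $0$. For $A=A_m(0)$,*
$$\sum_e\operatorname{Cov}_p(\mathbf 1_A,\omega_e)\ge\frac{m\,p(A)(1-p(A))}{4\max_{|x|\le m}\sum_{k=0}^{m-1}p(A_k(x))}.$$

(b) *Let $f_0,f_1,\dots$ be nondecreasing differentiable functions from a compact interval to $(0,1]$ that tend to $0$ pointwise. Suppose that $f_m'\ge cmf_m/\sum_{k<m}f_k$ for all $m\ge1$. Then $f_m$ decays exponentially in $m$ at each interior point.*

(c) *No translation-invariant bond percolation measure on $\mathbb Z^2$ satisfying FKG has, almost surely, both a unique infinite open cluster and a unique infinite dual cluster.*

Finally, we state four standard bounds as they apply to $\mathcal M$. Its Dirichlet form is $\mathcal E(f)=\frac12\sum_{\sigma,\sigma'}\pi(\sigma)P(\sigma,\sigma')(f(\sigma)-f(\sigma'))^2$.

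**Theorem 5.**

(a) [8] *If $\operatorname{Ent}_\pi f^2\le K\mathcal E(f)$ for all $f$, then $t_{\rm mix}(\varepsilon)\le CK(\ln\ln(1/\pi_*)+\ln(1/\varepsilon))$ for $\varepsilon\le1/4$.*

(b) [16] *Since $\mathcal M$ makes local reversible updates at uniformly chosen sites of a bounded-degree graph, and no site is frozen, $t_{\rm mix}\ge cn^2\ln n$.*

(c) [17] *If $0<\pi(S)\le1/2$, then $t_{\rm mix}\ge\pi(S)\big/\big(4\sum_{\sigma\in S,\sigma'\notin S}\pi(\sigma)P(\sigma,\sigma')\big)$.*

(d) [17] *Join each ordered pair $(\sigma,\sigma')$ by a path of at most $\ell$ transitions, carrying load $\pi(\sigma)\pi(\sigma')$. If the total load on each transition $(\xi,\xi')$ is at most $K\pi(\xi)P(\xi,\xi')$, then $t_{\rm mix}\le CK\ell\ln(1/\pi_*)$.*

## 4 Rapid mixing above the critical temperature

We prove Theorem 1 in the following form.

**Theorem 6.** *If $0<\beta<\beta_c$, the model has weak mixing. Moreover, for all large $n$ and all $0<\varepsilon\le1/4$,*
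$$cn^2\ln n\le t_{\rm mix}(\varepsilon)\le Cn^2\ln(n/\varepsilon).$$

We first show that open clusters are small, following the argument of [9]. Put $\theta_m=\phi^1_{\Lambda_{2m+2}}(A_m(0))$.

**Lemma 3.** *If $\beta<\beta_c$, then $\theta_m\le Ce^{-cm}$.*

*Proof.* Work on a compact subinterval of $(0,\beta_c)$ with $\beta$ in its interior, and write $p=\phi^1_{\Lambda_{2m+2}}$.

If $|x|\le m$ and $k\le m/2$, then $x+\Lambda_{2k+2}\subseteq\Lambda_{2m+2}$. Hence $p(A_k(x))\le\theta_k$ by Lemma 1(b). The events $A_k(x)$ decrease with $k$, so
$$\sum_{k<m}p(A_k(x))\le2\sum_{k<m}\theta_k.$$
Closing the four edges at the origin gives $1-\theta_m\ge(1+v)^{-4}$ for $m\ge1$. Lemma 1(c) and Theorem 4(a) now yield $\theta_m'\ge cm\theta_m/\sum_{k<m}\theta_k$, uniformly on the interval.

For every $k$ we have $\limsup_m\theta_m\le\phi^1(A_k(0))$. Below $\beta_c$ this tends to $0$ as $k\to\infty$, so Theorem 4(b) applies. $\square$

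For the ordinary Ising model, small clusters give weak mixing at once. Here they do not, because the occupation variables interact across closed edges through the factor $\mu^{|E(\psi)|}$. We handle this separately in two overlapping ranges.

### 4.1 The range $\lambda<2\mu$

We use the telescoping recursion of Weitz [27], extended to several spins by Gamarnik and Katz [11] and by Nair and Tetali [24]. Lima [19] uses the same recursion in the repulsive case.

Errors are measured in Hilbert's projective metric, as in Birkhoff's contraction argument (see [18]). The usual contraction coefficient tends to $1$ as $\lambda$ grows. We avoid this loss by noting that the empty state is always the least likely one.

**Lemma 4.** *If $\lambda<2\mu$, the model has weak mixing.*

*Proof.* Call a positive vector $p$ on $\{-1,0,1\}$ *admissible* if $p(0)\le\min(p(1),p(-1))$. For an admissible probability vector, let $p^s(t)\propto w(s,t)p(t)$. We first claim that, for all $s,s'$,
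$$\|p^s-p^{s'}\|_{\rm TV}\le\alpha:=\max\Big\{\frac{\sqrt{2r}-1}{\sqrt{2r}+1},\ \frac{1-1/\lambda}3\Big\}<\frac13.\tag{3}$$
The last inequality holds because $r<2$.

If the odds of an event are multiplied by at most $R\ge1$, its probability rises by at most $(\sqrt R-1)/(\sqrt R+1)$. Between $p^1$ and $p^{-1}$, odds change by a factor of at most $r^2<2r$. This proves (3) for that pair.

By symmetry it remains to compare $p^1$ with $p^0=p$. We have $p^1(1)\ge p(1)$ and $p^1(0)\le p(0)$, so their distance is the larger of $p^1(1)-p(1)$ and $p(0)-p^1(0)$. The second quantity is at most $(1-1/\lambda)/3$, because $p(0)\le1/3$ and $p^1(0)\ge p(0)/\lambda$. For the first, admissibility gives $p(-1)\ge(1-p(1))/2$, and therefore
$$\frac{p^1(1)}{1-p^1(1)}\le\frac{\lambda p(1)}{\mu p(-1)}\le2r\,\frac{p(1)}{1-p(1)}.$$
This proves (3).

An *instance* is a finite set $U\subset\mathbb Z^2$ with weights $w$ on its internal edges and an admissible weight vector $b_x$ at each site. Changing a spin from $0$ to $\pm1$ never lowers the weight, so all single-site marginals are admissible. Multiplying $b_x$ by $w(s,\cdot)$ preserves admissibility. Hence boundary conditions and pinned spins give instances.

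Let $x$ have neighbors $y_1,\dots,y_j$ in $U$, and fix $s,s'$. Delete $x$. For $i'<i$, multiply $b_{y_{i'}}$ by $w(s,\cdot)$, and for $i'>i$, multiply it by $w(s',\cdot)$. Let $p_i$ be the marginal of $y_i$ in this instance. Changing the spin seen by the neighbors from $s'$ to $s$, one neighbor at a time, shows that the marginal $p$ of $x$ satisfies
$$\ln\frac{p(s)}{p(s')}=\ln\frac{b_x(s)}{b_x(s')}+\sum_{i=1}^jG(p_i),\qquad G(q)=\ln\frac{\sum_tw(s,t)q(t)}{\sum_tw(s',t)q(t)}.\tag{4}$$

For admissible probability vectors $q,q'$, put $\delta=\ln(q'/q)$ and $d_H(q,q')=\max\delta-\min\delta$. The vectors $q_\gamma\propto qe^{\gamma\delta}$ are admissible for $0\le\gamma\le1$. By (3),
$$\Big|\frac d{d\gamma}G(q_\gamma)\Big|=\Big|\sum_t\big(q_\gamma^s(t)-q_\gamma^{s'}(t)\big)\delta(t)\Big|\le\alpha\,d_H(q,q').$$
Thus $|G(q)-G(q')|\le\alpha d_H(q,q')$.

Consider two instances on the same set whose site weights agree within distance $k$ of $x$. Let $D_k$ be the supremum of $d_H$ between their marginals at $x$, over all such pairs in which $x$ has at most three neighbors. Then $D_0\le8\ln\lambda$. After $x$ is deleted, each $y_i$ has at most three neighbors, so (4) gives $D_k\le3\alpha D_{k-1}$. For a site with four neighbors the bound is $4\alpha D_{k-1}$. Total variation distance is at most $d_H$, so in all cases the marginals differ by at most $C(3\alpha)^k$.

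Finally, couple $\pi_\Lambda^\eta$ and $\pi_\Lambda^{\eta'}$ on $\Delta$ one site at a time. Until the first disagreement, the two conditional instances differ only at sites adjacent to $\Lambda^c$. A union bound gives weak mixing. $\square$

### 4.2 The range $\lambda\ge2\mu-1$

Factoring the edge weights and summing out the spins is a familiar change of variables. The point here is that one particular factorization is monotone. Define $g,\kappa>0$ by
$$2g^2=\mu-1,\qquad\cosh2\kappa=\frac{\lambda-1}{\mu-1}.$$
For a spin $s$ and a *label* $t\in\{-1,0,1\}$, put
$$u(s,0)=1,\qquad u(s,t)=g|s|e^{\kappa st}\quad(t=\pm1).$$
Then
$$\sum_tu(s,t)u(s',t)=1+2g^2|ss'|\cosh\big(\kappa(s+s')\big)=w(s,s').\tag{5}$$

We can therefore extend $\pi^\eta_\Lambda$ by labels $\tau_e$ for $e\in E_\Lambda$, giving the edge $e=xy$ the weight $u(\sigma_x,\tau_e)u(\sigma_y,\tau_e)$. Given the labels, the spins in $\Lambda$ are independent, and the law of each depends only on its four incident labels. Summing out a spin whose incident labels are $\mathbf t=(t_1,\dots,t_4)$ leaves the positive factor
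$$F(\mathbf t)=g^{\sum|t_i|}H(\mathbf t),\qquad H(\mathbf t)=2\cosh\Big(\kappa\sum_it_i\Big)+\mathbf 1\{\mathbf t=\mathbf 0\}.$$

**Lemma 5.** *The function $F$ satisfies the lattice condition on $\{-1,0,1\}^4$ if and only if $\lambda\ge2\mu-1$.*

*Proof.* The factor $g^{\sum|t_i|}$ is a product over coordinates, so it cancels. Since $H$ is positive, telescoping reduces the lattice condition to
$$H(\mathbf t)H(\mathbf t+\mathbf e_i+\mathbf e_j)\ge H(\mathbf t+\mathbf e_i)H(\mathbf t+\mathbf e_j),\qquad i\ne j.$$
If neither argument on the right is $\mathbf 0$, this follows from the log-convexity of $\cosh$, since the indicator can only enlarge the left side.

Otherwise we may assume $\mathbf t=-\mathbf e_i$, and the inequality reads $(2\cosh\kappa)^2\ge3\cdot2$. This is equivalent to $\cosh2\kappa\ge2$, that is, to $\lambda\ge2\mu-1$. $\square$

Monotonicity reduces the effect of an arbitrary boundary condition to the expectation of a single label. This expectation is odd under exchange of the tile types, so the clusters control it.

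**Lemma 6.** *If $\lambda\ge2\mu-1$ and $\beta<\beta_c$, the model has weak mixing.*

*Proof.* Let $\xi$ be a labeling of the edges from $\Lambda$ to $\Lambda^c$. Let $\nu_\Lambda^\xi$ be the measure on labelings of $E_\Lambda$ that extend $\xi$, with weight the product of the factors $F$ over the sites of $\Lambda$. For every $\eta$, the law of the labels is a mixture of these measures.

Write $\nu_\Lambda^\pm$ for the cases $\xi\equiv\pm1$. Lemma 5 and Holley's inequality give $\nu_\Lambda^-\preceq\nu_\Lambda^\xi\preceq\nu_\Lambda^+$. By symmetry, the expectations satisfy $\nu_\Lambda^-(\tau_e)=-\nu_\Lambda^+(\tau_e)$. A monotone coupling of $\nu^\xi_\Lambda$ and $\nu^+_\Lambda$ therefore disagrees at $e$ with probability at most $2\nu^+_\Lambda(\tau_e)$.

The spins in $\Delta$ are generated from the labels on $E_\Delta$ by a rule that does not involve $\eta$. Hence
$$\|\pi_\Lambda^\eta-\pi_\Lambda^{\eta'}\|_\Delta\le4\sum_{e\in E_\Delta}\nu_\Lambda^+(\tau_e).\tag{6}$$

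Let $e=xy$, and suppose that $Q=x+\Lambda_k\subseteq\Lambda$ with $k\ge6$. Conditioning on all labels except those internal to $Q$ shows that $\nu_\Lambda^+(\tau_e)\le\nu_Q^+(\tau_e)$.

Now restore the spins in $\nu_Q^+$. Since $u(0,1)=0$, every site in the outer layer of $Q$ is occupied. Condition on the spins $\zeta$ of this layer. By (5), the spins in $Q'=x+\Lambda_{k-1}$ then have law $\pi_{Q'}^\zeta$. Since $u(-s,-t)=u(s,t)$, the conditional expectation of $\tau_e$ given all spins is a function $M(\sigma_x,\sigma_y)$ with
$$|M|\le1,\qquad M(-s,-s')=-M(s,s').$$

Apply the cluster construction of Section 2.2 to $\pi_{Q'}^\zeta$. Because $\zeta$ takes only the values $\pm1$, the law of $(\psi,\omega)$ is $\phi^1_{Q'}$ conditioned on a decreasing event: no open path in $E_{Q'}$ joins boundary sites of opposite signs.

If neither $x$ nor $y$ is connected to $\partial Q'$, then reversing the signs of all clusters contained in $Q'$ preserves the measure and negates $M$. Such configurations contribute nothing to the mean of $M$. By FKG and Lemma 1(b),
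$$|\pi_{Q'}^\zeta(M)|\le\phi_{Q'}^1(\{x,y\}\leftrightarrow\partial Q')\le2\theta_{\lfloor k/2\rfloor-2}.$$
Averaging over $\zeta$ and using Lemma 3 gives $\nu_\Lambda^+(\tau_e)\le Ce^{-ck}$.

We may take $k\ge\frac12\operatorname{dist}(x,\Lambda^c)-1$. Sites too close to $\Lambda^c$ to allow $k\ge6$ are covered by enlarging $C$. Substituting in (6) completes the proof. $\square$

### 4.3 From squares to the torus

Theorem 3 concerns planar regions. Its extension to periodic boundary conditions is recorded for the Ising model in [20, Theorem 2.3]. For completeness we give an argument for our model, using a two-block decomposition of entropy in the spirit of Cesi [6].

**Lemma 7.** *Under weak mixing, $\pi$ satisfies $\mathrm{LS}(C)$ for all large $n$, with $C$ independent of $n$.*

*Proof.* Let $m$ be the largest multiple of $L$ with $m\le n-2$. Let $Q_1=\{1,\dots,m\}^2\subset T$, and let $Q_2$ be its translate by $(\lfloor n/2\rfloor,\lfloor n/2\rfloor)$. Put
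$$X=T\setminus Q_1,\qquad Y=Q_1\setminus Q_2,\qquad W=T\setminus Y.$$
Thus $Y$ is a cross of bounded width through the middle of $Q_1$, and $W$ consists of $Q_2$ and at most $2(L+1)^2$ further sites.

By Theorem 3(b), every conditional measure on $Q_1$ or $Q_2$ satisfies $\mathrm{LS}(C)$. The same holds on $W$, with a larger constant. Indeed, a conditional measure on $W$ has density bounded above and below relative to the product of a conditional measure on $Q_2$ and uniform spins on $W\setminus Q_2$.

We claim that, for some $K$ independent of $n$,
$$K^{-1}\le\frac{\pi(\sigma_X,\sigma_Y)}{\pi(\sigma_X)\pi(\sigma_Y)}\le K.\tag{7}$$
Let $\eta,\eta'$ differ only at $y\in\partial Q_1$, and let $x$ be the neighbor of $y$ in $Q_1$. With $h=w(\sigma_x,\eta_y')/w(\sigma_x,\eta_y)\in[1/\lambda,\lambda]$, we have
$$\frac{\pi_{Q_1}^{\eta'}(\sigma_Y)}{\pi_{Q_1}^\eta(\sigma_Y)}=\frac{\pi_{Q_1}^\eta(h\mid\sigma_Y)}{\pi_{Q_1}^\eta(h)}.\tag{8}$$

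Let $d$ be the $\ell^\infty$ distance from $x$ to $Y$. If $d\ge1$, choose a square $R\subseteq Q_1$ with $d$ sites per side that contains $x$ as centrally as possible. Then $R$ misses $Y$, and every site of $\partial R\cap Q_1$ is at distance at least $d/2$ from $x$. By Theorem 3(a), the function $\pi^\eta_{Q_1}(h\mid\sigma_{Q_1\setminus R})$ varies by at most $Cde^{-cd/2}$.

Both expectations on the right of (8) are averages of this function. Hence the logarithm of (8) is at most $C(1+d)e^{-cd/2}$ in absolute value, a bound that also holds when $d=0$. Each value of $d$ arises from a bounded number of sites $y$, so the sum of these bounds over $\partial Q_1$ is $O(1)$. Changing boundary spins one at a time proves (7).

For any function $f$, write $f_X=\pi(f\mid\sigma_X)$ and $f_Y=\pi(f\mid\sigma_Y)$. If $f\ge0$ and $\pi(f)=1$, Jensen's inequality and (7) give
$$\operatorname{Ent}_\pi f_X+\operatorname{Ent}_\pi f_Y=\pi\big(f\ln(f_Xf_Y)\big)\le\operatorname{Ent}_\pi f+\ln\pi(f_Xf_Y)\le\operatorname{Ent}_\pi f+\ln K.$$
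We also have $\operatorname{Ent}_\pi f=\pi(\operatorname{Ent}_{Q_1}f)+\operatorname{Ent}_\pi f_X$, and likewise for $W$ and $Y$. Adding these two identities and using homogeneity, we find that every real $f$ satisfies
$$\operatorname{Ent}_\pi f^2\le\pi(\operatorname{Ent}_{Q_1}f^2)+\pi(\operatorname{Ent}_Wf^2)+\pi(f^2)\ln K\le C\mathcal D_\pi(f)+\pi(f^2)\ln K.\tag{9}$$

By the lower bound in (7), the law of $(\sigma_X,\sigma_Y)$ is a mixture of the independent coupling of its marginals, with weight $1/K$, and another coupling. Functions of $\sigma_X$ and of $\sigma_Y$ therefore have correlation at most $1-1/K$.

Let $\pi(f)=0$ and $S=\pi(f_X^2)+\pi(f_Y^2)$. Then
$$S^2=\pi\big(f(f_X+f_Y)\big)^2\le\pi(f^2)\,(2-1/K)\,S.$$
It follows that
$$\frac{\operatorname{Var}_\pi f}K\le2\pi(f^2)-S=\pi(\operatorname{Var}_{Q_1}f)+\pi(\operatorname{Var}_Wf)\le C\mathcal D_\pi(f).\tag{10}$$
For general $f$, apply (9) and (10) to $f-\pi(f)$ and use Rothaus's inequality. $\square$

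*Proof of Theorem 6.* Either $\lambda<2\mu$ or $\lambda\ge2\mu-1$, so Lemma 4 or Lemma 6 gives weak mixing. Lemma 7 then gives $\operatorname{Ent}_\pi f^2\le C\mathcal D_\pi(f)$.

Fix the spins off $x$. Let $p$ be the conditional law at $x$, and let $f_s$ be the value of $f$ when $\sigma_x=s$. Then
$$\operatorname{Var}_xf\le\sum_{s=\pm1}p(s)(f_s-f_0)^2.$$
Each move $s\to0$ has probability at least $\lambda^{-4}/(3n^2)$, so $\mathcal D_\pi(f)\le3\lambda^4n^2\mathcal E(f)$. Theorem 5(a) gives the upper bound, and Theorem 5(b) gives the lower bound. $\square$

## 5 Slow mixing below the critical temperature

We now prove the mixing bounds of Theorem 2.

**Theorem 7.** *If $\beta>\beta_c$, then $e^{cn}\le t_{\rm mix}\le e^{Cn}$ for all large $n$.*

We use a version of the topological cut of Greenberg and Randall [14]. To pass from a winding cross of one tile type to a cross of the other, the chain must create a long fault line. Instead of counting fault lines, we observe that they are dual paths in $\omega$, and we show that long dual paths are exponentially unlikely for every $\beta>\beta_c$.

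As usual, a dual edge is open in $\omega^*$ exactly when the edge it crosses is closed in $\omega$. Let $A_k^*(x)$ be the event $A_k(x)$ for $\omega^*$. Put $o=(\frac12,\frac12)$ and
$$\theta_m^*=\phi^0_{\Lambda_{2m+2}}(A_m^*(o)).$$
Since $\beta_c$ is defined through $\phi^1$, we first relate the two boundary conditions by the standard convexity argument.

**Lemma 8.** *For all but countably many $\beta$, the law of $\omega$ is the same under $\phi^0$ and $\phi^1$.*

*Proof.* Let $Z_k^i$ be the partition function on $\Lambda_k$ with boundary condition $i\in\{0,1\}$. The functions $|E_{\Lambda_k}|^{-1}\ln Z_k^i$ are convex in $\beta$, and they converge to a pressure that does not depend on $i$ [10]. Outside a countable set the pressure is differentiable, and there the derivatives of these functions converge to its derivative.

By (2), these derivatives are the averages of $\phi^i_{\Lambda_k}(J'\psi_x\psi_y+b\omega_{xy})$ over the edges $xy$. By Lemma 1(b), the terms approach their infinite-volume values uniformly as the distance from $xy$ to the boundary grows. Hence
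$$\phi^0(J'\psi_x\psi_y+b\omega_{xy})=\phi^1(J'\psi_x\psi_y+b\omega_{xy}).$$
Since $\phi^0\preceq\phi^1$, this forces $\phi^0(\omega_{xy})=\phi^1(\omega_{xy})$. A monotone coupling of the two measures therefore agrees on every edge. $\square$

**Lemma 9.** *If $\beta>\beta_c$, then $\theta_m^*\le Ce^{-cm}$.*

*Proof.* Choose $\beta'\in(\beta_c,\beta)$ to which Lemma 8 applies. At $\beta'$, the common law of $\omega$ is ergodic and satisfies FKG. It has finite energy by Lemma 2. By the Burton–Keane theorem [5], each of $\omega$ and $\omega^*$ has at most one infinite cluster.

Since $\omega$ has an infinite cluster almost surely, ergodicity and Theorem 4(c) imply that $\omega^*$ has none. By Lemma 1(c), the same is true under $\phi^0$ at $\beta$. As in Lemma 3, it follows that $\theta_m^*\to0$ at every $\beta>\beta_c$.

Now work on a compact subinterval of $(\beta_c,\infty)$ with $\beta$ in its interior, and write $p=\phi^0_{\Lambda_{2m+2}}$. The law of $\omega^*$ under $p$ is monotonic. The events $A_k^*(x)$ are decreasing in $\omega$, so Lemma 1(b) gives $p(A_k^*(x))\le\theta_k^*$ for $|x-o|\le m$ and $k\le m/2$.

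For $m\ge1$, the quantity $1-\theta_m^*$ is at least the $\phi_{\Lambda_1}^0$-probability that the four edges around $o$ are open. This is bounded below on the interval. Theorem 4(a) for $\omega^*$, and Lemma 1(c) for the complement of $A_m^*(o)$, now give
$$-\frac{d\theta_m^*}{d\beta}\ge\frac{cm\,\theta_m^*}{\sum_{k<m}\theta_k^*}.$$
Apply Theorem 4(b) in the variable $-\beta$. $\square$

Let $\ell=\lfloor n/5\rfloor$, and consider the strips $\mathbb Z_n\times\{0,\dots,\ell\}$ and $\{0,\dots,\ell\}\times\mathbb Z_n$. Let $\Omega_+$ be the set of configurations in which each strip contains a cycle of $+1$ spins winding around it. Define $\Omega_-$ likewise, and let $\Omega_F=\Omega\setminus(\Omega_+\cup\Omega_-)$.

**Lemma 10.** *The sets $\Omega_+$ and $\Omega_-$ are disjoint, and no move of $\mathcal M$ joins them. If $\beta>\beta_c$, then $\pi(\Omega_F)\le Ce^{-cn}$.*

*Proof.* A winding cycle in the horizontal strip shares a vertex with every winding cycle in the vertical strip. So if $\sigma\in\Omega_+$ and $\sigma'\in\Omega_-$, some site has $\sigma_x=1$ and $\sigma'_x=-1$. This proves the first assertion.

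Couple $\sigma$ with $\omega$ as in Section 2.2. Suppose that both strips contain open winding cycles. These cycles meet, so they carry the same nonzero spin and $\sigma\notin\Omega_F$.

If a strip has no open winding cycle, planar duality gives a path of $\omega^*$ across it. Then $A_\ell^*(x)$ occurs at one of the $n$ faces $x$ along one side of that strip. For large $n$, the box $\Lambda_{2\ell+2}$ and its boundary embed in $T$. By Lemma 1(b), each of these events has $\phi_T$-probability at most $\theta^*_\ell$. Thus $\pi(\Omega_F)\le2n\theta^*_\ell$, and Lemma 9 applies. $\square$

The matching upper bound is the usual canonical path estimate, as for the Ising model [21].

**Lemma 11.** *For every $\beta>0$, we have $t_{\rm mix}\le e^{Cn}$.*

*Proof.* Order the sites row by row. At most $2n+2$ edges join an initial segment of this order to its complement. Pass from $\sigma$ to $\sigma'$ by correcting the sites in order, going through $0$ when necessary. This takes at most $2n^2$ moves.

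Suppose that this path uses the transition $(\xi,\xi')$ at the site $x$. Let $\zeta$ equal $\sigma$ before $x$, equal $\sigma'$ after $x$, and vanish at $x$. For a fixed transition, each $\zeta$ arises from at most nine pairs $(\sigma,\sigma')$.

An edge with both endpoints before $x$, or both after $x$, contributes equally to $\pi(\sigma)\pi(\sigma')$ and to $\pi(\xi)\pi(\zeta)$. There are at most $2n+6$ other edges, so
$$\pi(\sigma)\pi(\sigma')\le\lambda^{4n+12}\pi(\xi)\pi(\zeta).$$
Summing over $\zeta$ shows that Theorem 5(d) applies with $K=27n^2\lambda^{4n+16}$. $\square$

*Proof of Theorem 7.* The upper bound is Lemma 11. By symmetry and Lemma 10,
$$\pi(\Omega_+)=\frac{1-\pi(\Omega_F)}2\in\Big[\frac14,\frac12\Big]$$
for large $n$. Every move out of $\Omega_+$ ends in $\Omega_F$, so by stationarity
$$\sum_{\sigma\in\Omega_+,\,\sigma'\notin\Omega_+}\pi(\sigma)P(\sigma,\sigma')\le\pi(\Omega_F)\le Ce^{-cn}.$$
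Theorem 5(c) gives the lower bound. $\square$

## 6 Conclusions

For all bond strengths $J>J'>0$, the local chain on the two-dimensional torus changes from optimal to exponentially slow mixing at a single temperature. The empty sites cause no separate slowdown above that temperature. The threshold is governed almost entirely by the ratio $\lambda/\mu$, so strong bonds are compatible with fast assembly provided that matched and mismatched bonds differ moderately.

At $\beta=\beta_c$ we have only the general bounds $cn^2\log n\le t_{\rm mix}\le e^{Cn}$. The ordinary Ising model suggests a polynomial mixing time there, but we have not proved this. We have also not identified the constant in the exponent at low temperature. Finally, the proof of Lemma 5 works for any vertex degree, whereas Lemma 4 uses degree four and several other steps use planarity. It would be interesting to know whether there is a single threshold in higher dimensions.
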